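\documentclass[11pt,fleqn]{article}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[letterpaper,margin=2.8cm]{geometry}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newcommand{\Ind}[1]{\mathbf{1}_{[#1]}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\Op}{O_{\mathrm p}}
\DeclareMathOperator{\Imb}{Imb}

\title{Counterfactual Inference in Censored Duration Models\\ with Smooth Individual Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a nonseparable duration model it is natural to assume that each individual responds smoothly to the covariates. If heterogeneity is unrestricted, the conditional distribution may still be discontinuous and have no hazard rate. We determine how well the counterfactual distribution can then be estimated from right censored data. Let the duration and the censoring time have bounded marginal densities and, for each individual, $r$ bounded derivatives in $d$ covariates. If censoring is independent only conditionally on the covariates, no estimator is uniformly consistent, however large $r$ is. If it is also independent marginally, the minimax rate is $n^{-\min\{1/2,\,r/(r+d)\}}$, up to a logarithm when $r\le d$. This is the same rate as without censoring. For $r>d$, a max-min estimator converges weakly to a Gaussian process, with no smoothness of the covariate distributions and no condition on a second-order remainder.

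\bigskip\noindent
\textit{Keywords}: Counterfactual distribution, Nonseparable model, Right censoring, Minimax rate

\medskip\noindent
\textit{JEL Classification}: C14, C24, C41
\end{abstract}

\section{Introduction}
A policy that has not been tried is evaluated by borrowing the outcomes of individuals whose covariates resemble those the policy would create. Rothe (2010) and Chernozhukov, Fern\'andez-Val, and Melly (2013) develop this idea for fully observed outcomes, and Su (2019) extends it to censored durations. In Su's model the actual and counterfactual durations are
\[
T=\varphi(X,\varepsilon),\qquad T^*=\varphi(X^*,\varepsilon),
\]
where $X$ and $X^*$ are $d$-dimensional and the heterogeneity $\varepsilon$ is arbitrary. One observes $X$, $X^*$, $Y=\min\{T,C\}$, and $\delta=\Ind{T\le C}$. Su shows that an average of conditional Kaplan-Meier estimators estimates the distribution function (CDF) $F_{T^*}$ at the rate $n^{-1/2}$.

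The conditions for that result concern the reduced form. Both covariate densities, and the conditional CDFs and densities of $T$ and $C$, must have more than $3d/2$ derivatives in $x$. No amount of smoothness of $\varphi$ implies this, and it fails in Su's own simulation design (Section~\ref{sec:design}). We therefore ask: \emph{how well can $F_{T^*}$ be estimated if smoothness is assumed only of the individual responses?} To be precise, write $C=\psi(X,\eta)$, and suppose that the maps $\varphi(\cdot,\varepsilon)$ and $\psi(\cdot,\eta)$ have $r$ bounded derivatives, while the laws of $\varepsilon$ and $\eta$ are unrestricted. Apart from overlap, we assume only that $T$ and $C$ have bounded marginal densities.

The answer turns on another feature of Su's setup. There $T$ and $C$ are assumed independent both conditionally on $X$ and marginally. The marginal assumption serves to identify the baseline $F_T$, and seems to have no bearing on $F_{T^*}$. We find that it is decisive.
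\begin{enumerate}[(a)]
\item With conditional independence alone, the minimax risk for $F_{T^*}$ stays above $1/100$ for all $n$, $r$, and $d$ (Theorem~\ref{thm:none}).
\item With both assumptions, the minimax rate is $n^{-1/2}$ if $r>d$, and $n^{-r/(r+d)}$ up to a logarithm if $r\le d$. The lower bound holds without censoring, so censoring does not change the exponent (Theorems~\ref{thm:rate} and~\ref{thm:lower}).
\item For $r>d$, Su's Gaussian limit is attained for arbitrary covariate distributions satisfying overlap, and a multiplier bootstrap is valid (Theorem~\ref{thm:clt}).
\end{enumerate}
The reason for the contrast is simple. Smoothness says that moving $x$ a little moves $T$ and $C$ a little. It does not say that they stay in the same order, and their order determines what is observed. Marginal independence makes near ties rare.

Turning this observation into a parametric rate meets two obstacles. First, the sets $\{x:\varphi(x)\le t\}$, with $\varphi$ in a H\"older ball, shatter every finite set, so the conditional CDFs do not form even a Glivenko-Cantelli class. Second, the remainder of a doubly robust survival estimator is a Stieltjes integral of one estimation error against another, and is not bounded by their product (Ying, 2023). Existing theory assumes that this integral is negligible (Luo and Xu, 2022; Westling, Luedtke, Gilbert, and Carone, 2024), or bounds it through $L^2$ rates for conditional hazard rates (Rytgaard, Eriksson, and van der Laan, 2023). Here hazard rates need not exist. We remove the first obstacle by discarding candidate models that predict too many near ties with the observed times. We avoid the second by maximizing the doubly robust criterion over one nuisance function and minimizing it over the other, so that no remainder arises.

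Several ingredients are borrowed. Smooth responses with unrestricted heterogeneity are studied, for identification, by Hoderlein and Mammen (2007). The score is that of Robins and Rotnitzky (1992). That the max-min value of a doubly robust criterion recovers the target is used by Jiang and Huang (2020) in off-policy evaluation. Our covariate weights follow Hirshberg and Wager (2021). Supremum-norm entropy is combined with a margin condition in Audibert and Tsybakov (2007). Theorem~\ref{thm:lower} uses their type of covariate design together with the moment matching of Wu and Yang (2016) and Zeng, Balakrishnan, Han, and Kennedy (2024). Lemma~\ref{lem:bern} is in the spirit of Nacu and Peres (2005). We know of no earlier rate or limit theorem for $F_{T^*}$ under smoothness of the responses alone.

Throughout, $P_n$ denotes the sample average, $F^-$ the left-continuous version of $F$, and $N(u,\cR)$ the covering number of $\cR$ in the supremum norm. For a conditional CDF $F$, we write $S=1-F$, and $F[s;u]$ for the mass that $F(\cdot|x)$ gives to $[s-u,s+u]$. A suppressed covariate is $X$. Time is scaled so that the period of interest is $[0,1]$.

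Section~\ref{sec:model} presents the assumptions and the estimator, and Section~\ref{sec:theory} the results. Section~\ref{sec:design} revisits the simulation design, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Model and estimation}\label{sec:model}
\subsection{Setup and assumptions}
The data are independent copies $Z_1,\dots,Z_n$ of $Z=(Y,\delta,X,X^*)$, and $\varphi,\psi$ are nonnegative. This covers a policy $X^*=\pi(X)$ as well as a separate sample of $X^*$. Let $F_0$ and $G_0$ be the conditional CDFs of $T$ and $C$. A constant $L\ge2$, a Borel set $\mathcal X\subset\mathbb R^d$, and a class $\cR$ of Borel functions from $\mathcal X$ to $[0,2]$ are given.

\medskip\noindent\textbf{Assumption I} (Independence)
\begin{enumerate}[label=I\arabic*,nosep]
\item $T$ and $C$ are independent.
\item $\varepsilon$, $\eta$, and $(X,X^*)$ are mutually independent.
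\end{enumerate}

\medskip\noindent\textbf{Assumption O} (Overlap)
\begin{enumerate}[label=O\arabic*,nosep]
\item $X^*\in\mathcal X$, and its law has a density $w\le L$ with respect to the law of $X$.
\item $(1-F_0(1|x))(1-G_0(1|x))\ge1/L$ for all $x\in\mathcal X$.
\end{enumerate}

\medskip\noindent\textbf{Assumption R} (Responses)
\begin{enumerate}[label=R\arabic*,nosep]
\item The restrictions of $\varphi(\cdot,\varepsilon)\wedge2$ and $\psi(\cdot,\eta)\wedge2$ to $\mathcal X$ belong to $\cR$. For some $\rho>0$ and $L'$, $\log N(u,\cR)\le L'u^{-\rho}$ for $0<u\le1$.
\item $T$ and $C$ have marginal densities bounded by $L$.
\end{enumerate}

\medskip
Assumption I2 expresses exogeneity and conditionally independent censoring. It gives $F_{T^*}(t)=\E F_0(t|X^*)$. The leading example for R1 is
\[
\cR_r=\{f\wedge2:\ f\ge0\text{ has H\"older norm of order $r$ at most $L$ on }[0,1]^d\},
\]
for which $\rho=d/r$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For linear responses with bounded random coefficients on a bounded set, any $\rho>0$ works in any dimension.

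Let $\cP$ be the set of models satisfying Assumptions I, O, and R. Let $\cP^{\rm unc}\subset\cP$ be those with $C>T$ almost surely, and let $\cP^{\rm cond}\supset\cP$ be obtained by dropping I1. In estimating $F_{T^*}$ we use I1 only through its consequence
\begin{equation}\label{eq:ties}
\mathbb P(|T-C|\le u)\le2Lu,\qquad u>0.
\end{equation}
Our results for $F_{T^*}$ therefore survive any departure from I1 that preserves (\ref{eq:ties}).

In constructing and analyzing the estimators of $F_{T^*}$, we truncate all responses at $2$, set them equal to $2$ outside $\mathcal X$, and recode $(Y,\delta)$ accordingly. This changes nothing on $[0,1]\times\mathcal X$.

\subsection{A max-min estimator}
For conditional CDFs $F,G$ with $F(1|\cdot),G(1|\cdot)\le1-1/L$, put $A=1/(1-F)$ and $B=1/(1-G)$. For $t\in[0,1]$ define
\begin{equation}\label{eq:U}
U_t(F,G)=\begin{cases}
-S(t)\int_{[0,Y)}A\dd B&\text{if $\delta=1$ and $Y\le t$,}\\[3pt]
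S(t)\big\{1+\int_{[0,Y\wedge t]}B^-\dd A\big\}&\text{otherwise.}
\end{cases}
\end{equation}
This is the usual augmented inverse weighting score. We record its known double robustness in a form that allows atoms.

\begin{Pro}\label{pro:dr}
Under I2 and O2, $\E[U_t(F,G)|X,X^*]=S_0(t|X)$ if $F=F_0$ or $G=G_0$.
\end{Pro}

Let $u_n=n^{-1/(1+\rho)}$. Take a finite $(u_n/2)$-net in $\cR$, add $u_n/2$ to its members, and call the result $\cR_n$. Let $\cM_n$ be the set of mixtures $F(t|x)=\sum_{f\in\cR_n}\mu_f\Ind{f(x)\le t}$, with $\mu$ a probability vector, such that
\[
F(1|\cdot)\le1-1/L,\qquad P_nF[t;u]\le100Lu\quad\text{for all }t\in[0,1],\ u\ge u_n.
\]
A candidate duration law must put little mass near the observed censoring times, and conversely:
\begin{align*}
\cF_n&=\big\{F\in\cM_n:\ P_n\{(1-\delta)\Ind{Y\le1}F[Y;u]\}\le100Lu\text{ for all }u\ge u_n\big\},\\
\cG_n&=\big\{G\in\cM_n:\ P_n\{\delta\Ind{Y\le1}G[Y;u]\}\le100Lu\text{ for all }u\ge u_n\big\}.
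\end{align*}
Choose weights $\gamma\in[0,L]^n$, as a function of the covariates only, to minimize
\begin{equation}\label{eq:imb}
\Imb(\gamma)=\sup_{t\in[0,1]}\ \sup_{F,F'\in\cM_n}\big|P_n\{(F-F')(t|X^*)-\gamma\,(F-F')(t|X)\}\big|.
\end{equation}
The estimator is given by
\begin{equation}\label{eq:est}
1-\hat F_{T^*}(t)=\max_{F\in\cF_n}\ \min_{G\in\cG_n}\ P_n\big[S(t|X^*)+\gamma\{U_t(F,G)-S(t|X)\}\big].
\end{equation}
We clip it to $[0,1]$, and set it to zero if a candidate set is empty.

For a limit law we localize (\ref{eq:est}). Fix nested finite partitions $\cQ_n$ of $\mathbb R^d$ that together generate the Borel sets. We require that $|\cQ_n|\le n^{1/4}$ and that every member of $\cR$ oscillates by at most $\tau_n\to0$ on each cell. Such partitions exist because $\cR$ is totally bounded. For $Q\in\cQ_n$, let $\hat S_Q(t)=\max_{\cF_n}\min_{\cG_n}P_n\{\Ind{X\in Q}U_t(F,G)\}$, and put
\[
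\tilde\cF_n=\Big\{F\in\cF_n:\ \sum_{Q\in\cQ_n}\sup_{t\in[0,1]}\big|P_n\{\Ind{X\in Q}S(t|X)\}-\hat S_Q(t)\big|\le n^{-1/8}\Big\}.
\]
Define $\tilde\cG_n$ in the same way, exchanging the roles of failure and censoring. For a law $\bar P$ write $d_{\bar P}(F,F')=\bar P\int_0^1|F-F'|(s|X)\dd s$. Let $\widetilde\Imb$ be (\ref{eq:imb}) restricted to pairs with
\[
d_{P_n}(F,F')\le\lambda_n\equiv2\tau_n+2n^{-1/8}.
\]
On each occupied cell $Q$, let $\hat w=L\wedge\{P_n(X^*\in Q)/P_n(X\in Q)\}$. The localized estimator $\tilde F_{T^*}$ is (\ref{eq:est}) with the sets $\tilde\cF_n,\tilde\cG_n$ and with weights $\tilde\gamma\in[0,L]^n$ minimizing $P_n|\gamma-\hat w|+\sqrt n\,\widetilde\Imb(\gamma)$. These weights too depend only on the covariates.

\section{Asymptotic theory}\label{sec:theory}
\subsection{Rates and representation}
Let $e_n=n^{-1/2}$ if $\rho<1$, $e_n=n^{-1/2}\log n$ if $\rho=1$, and $e_n=n^{-1/(1+\rho)}$ if $\rho>1$.

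\begin{Thm}\label{thm:rate}
There is a constant $c=c(L,L',\rho)$ such that for all $n\ge2$,
\[
\sup_{\cP}\ \E\sup_{t\in[0,1]}|\hat F_{T^*}(t)-F_{T^*}(t)|\le c\,e_n.
\]
\end{Thm}

To state the representation, define
\[
\Psi_1(t,Z)=F_0(t|X^*)-F_{T^*}(t)+w(X)\{S_0(t|X)-U_t(F_0,G_0)\}.
\]
When $F_0$ and $G_0$ are continuous in time, (\ref{eq:U3}) below shows that this is the influence function in Proposition 3 of Su (2019). To estimate it, let
\[
\kappa_u(F,G)=(F\otimes G)\{(s,s'):|s-s'|\le u,\ s\wedge s'\le1\},
\]
a function of $x$. Choose $(\hat F,\hat G)\in\tilde\cF_n\times\tilde\cG_n$ to minimize $\sup_{u\ge u_n}P_n\kappa_u(F,G)/u$. Let $\hat\Psi_1$ be $\Psi_1$ with $(\hat F,\hat G,\tilde\gamma,\tilde F_{T^*})$ in place of $(F_0,G_0,w,F_{T^*})$.

\begin{Thm}\label{thm:clt}
Suppose that Assumptions I, O, and R hold with $\rho<1$. Uniformly in $t\in[0,1]$:
\begin{enumerate}[(i)]
\item $\sqrt n\{\tilde F_{T^*}(t)-F_{T^*}(t)\}=n^{-1/2}\sum_i\Psi_1(t,Z_i)+\op(1)$;
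\item $n^{-1/2}\sum_i\sigma_i\{\hat\Psi_1(t,Z_i)-\Psi_1(t,Z_i)\}=\op(1)$, where the $\sigma_i$ are independent fair signs, independent of the data.
\end{enumerate}
\end{Thm}

Let $\hat F_T$ be the Kaplan-Meier estimator computed from the original data. Under I1 it is asymptotically linear uniformly on $[0,1]$, because $\mathbb P(Y>1)\ge L^{-2}$ (see Su, 2019, Proposition 2). Denote its influence function by $\Psi_2$.

\begin{Cor}\label{cor}
Under the assumptions of Theorem~\ref{thm:clt},
\[
\sqrt n\,(\tilde F_{T^*}-F_{T^*},\ \hat F_T-F_T)\Rightarrow(\mathbb F_1,\mathbb F_2)\quad\text{in }\ell^\infty[0,1]\times\ell^\infty[0,1],
\]
a centered Gaussian process with the covariance of $(\Psi_1,\Psi_2)$. The estimation errors of the distribution policy effect $\triangle_F=F_{T^*}-F_T$ and of the cumulative hazard policy effect $\log\{(1-F_T)/(1-F_{T^*})\}$, multiplied by $\sqrt n$, converge to
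\[
\mathbb F_1-\mathbb F_2\qquad\text{and}\qquad\frac{\mathbb F_1}{1-F_{T^*}}-\frac{\mathbb F_2}{1-F_T}.
\]
Given the data, $n^{-1/2}\sum_i\sigma_i\hat\Psi_1(\cdot,Z_i)$ converges weakly to $\mathbb F_1$ in probability.
\end{Cor}

\subsection{Lower bounds}
In this subsection $\cR=\cR_r$, and $L$ exceeds a constant depending on $r$ and $d$. The target $\theta$ is either $F_{T^*}(1/2)$ or $\triangle_F(1/2)$. Infima are over all estimators.

\begin{Thm}\label{thm:lower}
There is $c>0$ such that for all large $n$,
\[
\inf_{\hat\theta}\sup_{\cP^{\rm unc}}\E|\hat\theta-\theta|\ge c\max\big\{n^{-1/2},\ (n\log n)^{-r/(r+d)}\big\}.
\]
This holds even if $X^*=\pi(X)$ for a fixed known map $\pi$.
\end{Thm}

Since $1/(1+\rho)=r/(r+d)$, Theorems~\ref{thm:rate} and~\ref{thm:lower} give the minimax exponent for $F_{T^*}$ over both $\cP^{\rm unc}$ and $\cP$. The parametric rate is attainable for $r>d$ and unattainable for $r<d$.

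\begin{Thm}\label{thm:none}
For every $r$, $d$, and $n$,
\[
\inf_{\hat\theta}\sup_{\cP^{\rm cond}}\E|\hat\theta-\theta|\ge\frac1{100}.
\]
This holds even if $X$ is known to be uniform on $[0,1]^d$, $X^*=X/3$, and $T$ and $C$ have conditional densities.
\end{Thm}

The target is identified in Theorem~\ref{thm:none}, and overlap holds. The failure comes from near ties, whose order a perturbation with arbitrarily small derivatives can change.

\section{The Monte Carlo design revisited}\label{sec:design}
Su (2019) simulates $T=5-3X_1+2X_2+\varepsilon\|X\|$, with independent Beta$(2,2)$ covariates and $\varepsilon$ exponential with mean $2$. Censoring is independent and log-normal, the policy is $X^*=0.05+0.9X$, and the horizon is $8.15$. Thus
\[
F_0(t|x)=1-\exp\{-(t-5+3x_1-2x_2)_+/(2\|x\|)\}.
\]
This function has a kink in $x$, and its density has a jump, along the line $5-3x_1+2x_2=t$. For $2.25<t<6.75$ the line crosses the support $\mathcal X=[0.05,0.95]^2$ of $X^*$. Su's Assumption SM2 therefore fails.

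Our assumptions hold. On $\mathcal X$ the responses, truncated at twice the horizon, are Lipschitz in $\varepsilon$ and constant for $\varepsilon\ge200$. The censoring responses are constants. Hence R1 holds for every $\rho>0$. The density of $T$ is at most $\E(2\|X\|)^{-1}<\infty$, and the other conditions are immediate. Corollary~\ref{cor} thus applies to $\tilde F_{T^*}$ in this design.

\section{Conclusion}\label{sec:conc}
Smooth individual responses suffice for counterfactual inference from censored durations once near ties between failure and censoring are rare. Marginal independence guarantees this, and conditional independence does not.

Our conditions and Su's are not nested, since a smooth reduced form need not come from smooth responses. The estimators require $\cR$ and $L$ to be known and search over very large nets, so they show what is attainable and are not yet practical. We have not closed the logarithmic gap for $r\le d$. Nor do we know whether the threshold $r=d$ falls when the covariate density is bounded away from zero, or whether smoothness of the censoring response can be dropped.

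\appendix
\numberwithin{equation}{section}
\section{Technical Proofs}
Outside the lower bounds, $\lesssim$ hides constants depending only on $(L,L',\rho)$. Let $P$ be the law of $Z$. Let $P_n^c$ be the average of the conditional laws of $Z_1,\dots,Z_n$ given all covariates; it agrees with $P_n$ on functions of the covariates. Put $\cR^+=\{f+c:f\in\cR,\ 0\le c\le1\}$. All conditional CDFs below are mixtures over $\cR^+$ and are at most $1-1/L$ at time $1$. We need three definitions.

\emph{Rounding.} Each $f\in\cR$ has some $f'\in\cR_n$ with $f\le f'\le f+u_n$. Rounding all responses in this way turns $F_0,G_0$ into mixtures $F_0',G_0'$ over $\cR_n$. For $u\ge u_n$,
\begin{equation}\label{eq:round}
0\le(F_0-F_0')(s)\le F_0[s;u_n],\qquad F_0'[s;u]\le F_0[s;2u].
\end{equation}
The same holds for left limits and for $G_0$.

\emph{Separation.} A pair $(F,G)$ is $(\bar P,M)$-separated, where $M\ge1$, if for all $t\in[0,1]$ and $u\ge u_n$ each of the five functions
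\begin{equation}\label{eq:sep}
F[t;u],\quad\Ind{|Y-t|\le u},\quad(1-\delta)\Ind{Y\le1}F[Y;u],\quad\delta\Ind{Y\le1}G[Y;u],\quad\kappa_u(F,G)
\end{equation}
has $\bar P$-mean at most $Mu$.

\emph{Cost.} Let $\cH_k$ consist of the minima of at most five functions of $(y,\delta,x)$, called entries. An entry is either $\pm(2\delta-1)$ or a difference of two of the following: $y$, a constant in $[-2,2]$, and a pointwise order statistic of at most $k$ members of $\cR^+$. Minima and order statistics are Lipschitz, so $\log N(u,\cH_k)\lesssim ku^{-\rho}$ for $u\le1$. A \emph{cut} is a triple $(k,h,f)$ with $h\in\cH_k$ and $\Ind{h>0}\le f\le\Ind{h\ge0}$. The cost of a function $g$ is
\[
\|g\|_{\bar P}=\inf_\nu\ \sup_{u\ge u_n}\int k^2\Big\{1+\frac{\bar P(|h|\le u)}u\Big\}\dd|\nu|,
\]
where $\nu$ ranges over signed mixtures of cuts with $g=\int f\dd\nu$. The cost is subadditive and dominates $\sup|g|$.

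\subsection{Proof of Proposition~\ref{pro:dr}}
\begin{proof}
Since $\mathrm d(AB)=A\dd B+B^-\dd A$, definition (\ref{eq:U}) is equivalent to each of
\begin{align}
U_t&=\Ind{Y>t}B(t)+S(t)\Big\{(1-\delta)\Ind{Y\le t}(AB)(Y)-\int_{[0,t]}\Ind{T>s,\,C\ge s}A\dd B\Big\},\label{eq:U2}\\
U_t&=S(t)\Big\{1+\int_{[0,t]}\Ind{T>s,\,C\ge s}B^-\dd A-\delta\Ind{Y\le t}(AB)^-(Y)\Big\}.\label{eq:U3}
\end{align}
With $H=(1-G_0)B$, the conditional mean of (\ref{eq:U2}) is $S_0(t)H(t)-S(t)\int_{[0,t]}S_0A\dd H$. If $G=G_0$, then $H\equiv1$. If $F=F_0$, the integral is $H(t)-1$.
\end{proof}

Formulas (\ref{eq:U2}) and (\ref{eq:U3}) also give, respectively,
\begin{align}
|U_t(F,G)-U_t(F',G)|&\lesssim|F-F'|(t)+(1-\delta)\Ind{Y\le1}|F-F'|(Y)+\int_{[0,1]}|F-F'|\dd G,\label{eq:lipF}\\
|U_t(F,G)-U_t(F,G')|&\lesssim\delta\Ind{Y\le1}|G-G'|^-(Y)+\int_{[0,1]}|G-G'|^-\dd F.\label{eq:lipG}
\end{align}

\subsection{Proof of Theorem~\ref{thm:rate}}
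\begin{proof}
Apply Lemma~\ref{lem:chain} conditionally on the covariates, with multiplier $\gamma$, and let $\Xi$ be the resulting variable. Work on the event of Lemma~\ref{lem:good}. Its complement contributes $O(1/n)$ to the risk.

Put $\theta_n(t)=P_nS_0(t|X^*)$ and $W_t(F,G)=P_n\gamma\{U_t(F,G)-S_0(t|X)\}$. The criterion in (\ref{eq:est}) equals
\[
\theta_n(t)+W_t(F,G)-P_n\{(F-F_0)(t|X^*)-\gamma(F-F_0)(t|X)\}.
\]
Since $F_0'\in\cM_n$, (\ref{eq:round}) and Lemma~\ref{lem:good}(i) bound the last term by $\Imb(\gamma)+O(u_n)$ in absolute value. Since $F_0'\in\cF_n$ and $G_0'\in\cG_n$,
\[
\min_GW_t(F_0',G)\le\max_F\min_GW_t(F,G)\le\max_FW_t(F,G_0').
\]
By (\ref{eq:round}), (\ref{eq:lipF}), (\ref{eq:lipG}), and Lemma~\ref{lem:good}, removing the primes changes the two bounds by $O(\Xi u_n)$. Hence, before clipping,
\begin{equation}\label{eq:sand}
\min_GW_t(F_0,G)-R_n\le1-\hat F_{T^*}(t)-\theta_n(t)\le\max_FW_t(F,G_0)+R_n,
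\end{equation}
where $R_n=\Imb(\gamma)+O(\Xi u_n)$.

Every pair in (\ref{eq:sand}) contains one true CDF. For such a pair, Proposition~\ref{pro:dr} gives $W_t=(P_n-P_n^c)\gamma U_t$, and Lemmas~\ref{lem:cost}(i) and~\ref{lem:good}(ii) give $\|U_t\|_{P_n^c}\lesssim\Xi$. By Lemma~\ref{lem:chain}(i), $|W_t|\lesssim\Xi^2e_n$ uniformly.

Next, $\Imb(\gamma)\le\Imb(w)$, where $w$ stands for $(w(X_i))_i$, and
\begin{equation}\label{eq:w}
P_n\{F(t|X^*)-wF(t|X)\}=(P_n-P)F(t|X^*)-(P_n-P)\{wF(t|X)\}.
\end{equation}
Apply Lemma~\ref{lem:chain} unconditionally to the $X_i$ with multiplier $w$, and to the $X_i^*$ with multiplier $1$, obtaining $\Xi_1$ and $\Xi_2$. For $F\in\cM_n$, integrate part (ii) with $h=t-f$ over the mixing law of $F$. This shows that $F(t|\cdot)$ has cost $\lesssim\Xi_1$ under the law of $X$, and by O1 also under the law of $X^*$. Part (i) then gives $\Imb(w)\lesssim\Xi_1(\Xi_1+\Xi_2)e_n$.

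Finally, $\theta_n$ is the conditional mean of the empirical survival function of $T_1^*,\dots,T_n^*$. The Jensen and Dvoretzky-Kiefer-Wolfowitz inequalities give $\E\sup_t|\theta_n-1+F_{T^*}|\lesssim n^{-1/2}$. Taking expectations and using $u_n\lesssim e_n$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}
\begin{proof}
\emph{Localization.} The argument for (\ref{eq:sand}) with $\gamma=\Ind{X\in Q}$ has no imbalance term. It shows that, on the event of Lemma~\ref{lem:good}, $\sup_t|\hat S_Q(t)-P_n\Ind{X\in Q}S_0(t|X)|$ is bounded by a variable with mean $O(n^{-1/2})$. Summing over at most $n^{1/4}$ cells and using (\ref{eq:round}) gives $F_0'\in\tilde\cF_n$ with probability tending to one. On that event, every $F\in\tilde\cF_n$ satisfies
\[
\sum_Q\sup_t|P_n\Ind{X\in Q}(F-F_0')(t|X)|\le2n^{-1/8}.
\]
Any mixture satisfies $\int_0^1|F(s|x)-F(s|x')|\dd s\le\tau_n$ for $x,x'$ in the same cell. Hence $d_{P_n}(F,F_0')\le\lambda_n$ and $d_{P_n}(F,F_0)\le\lambda_n+u_n$. Ties on $[0,1]$ have probability zero, so the same statements hold for $\tilde\cG_n$ by symmetry.

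\emph{Weights.} The oscillation bound also gives, for all pairs of mixtures,
\begin{equation}\label{eq:dd}
|d_{P_n}-d_P|\le4\tau_n+\sum_Q|(P_n-P)(X\in Q)|=\op(1),
\end{equation}
and likewise for $X^*$. Consider the functions $(F-F')(t|\cdot)$ appearing in $\widetilde\Imb$. Under both covariate laws they have cost $\Op(1)$, as above. By (\ref{eq:dd}), (\ref{eq:window}), and O1, their $L^1$ norms are uniformly $\op(1)$. Lemma~\ref{lem:chain}(iii) and (\ref{eq:w}) yield $\sqrt n\,\widetilde\Imb(w)=\op(1)$.

Let $w_n$ be the conditional mean of $w(X)$ given the cell of $X$. Martingale convergence gives $P_n|w_n-w|=\op(1)$. Also,
\[
P_n|\hat w-w_n|\le\sum_Q|P_n(X^*\in Q)-w_n(Q)P_n(X\in Q)|=\Op(\sqrt{|\cQ_n|/n}).
\]
The objective defining $\tilde\gamma$ is therefore $\op(1)$ at $w$. It follows that $P_n|\tilde\gamma-w|=\op(1)$ and $\sqrt n\,\widetilde\Imb(\tilde\gamma)=\op(1)$.

\emph{Part (i).} With probability tending to one, (\ref{eq:sand}) holds for $\tilde F_{T^*}$, with the localized sets and weights and with $\widetilde\Imb$ in place of $\Imb$. Now $R_n=\op(n^{-1/2})$, since $u_n=o(n^{-1/2})$. Consider the differences
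\[
U_t(F,G_0)-U_t(F_0,G_0),\qquad U_t(F_0,G)-U_t(F_0,G_0),\qquad F\in\tilde\cF_n,\ G\in\tilde\cG_n.
\]
By Lemmas~\ref{lem:cost} and~\ref{lem:good}, they have cost $\Op(1)$ and $L^1$ norm $\op(1)$ under $P_n^c$, uniformly. By Lemma~\ref{lem:chain}(iii), both ends of (\ref{eq:sand}) equal $W_t(F_0,G_0)+\op(n^{-1/2})$. A further application, with multiplier $\tilde\gamma-w$, replaces $\tilde\gamma$ by $w$. Clipping is asymptotically immaterial: it moves the estimator by at most its error, which is $\Op(n^{-1/2})$, and only where $F_{T^*}(t)=\Op(n^{-1/2})$. There $P\Psi_1(t,Z)^2\lesssim F_{T^*}(t)\to0$, so the error is $\op(n^{-1/2})$ by the Donsker property shown in the next proof. The variance bound follows from (\ref{eq:U3}), which gives $|U_t(F_0,G_0)-S_0(t)|\lesssim F_0(t)+\Ind{T\le t}$.

\emph{Part (ii).} Since $\kappa_u(F_0',G_0')\le\kappa_{2u}(F_0,G_0)$, the minimizing pair $(\hat F,\hat G)$ is $(P_n,\Op(1))$-separated. By Lemma~\ref{lem:good}, so are $(F_0,\hat G)$ and $(F_0,G_0)$. Lemma~\ref{lem:cost} shows that $U_t(\hat F,\hat G)-U_t(F_0,G_0)$ and $(\hat F-F_0)(t|\cdot)$ have cost $\Op(1)$ and $L^1$ norm $\op(1)$ under $P_n$. For the latter function this also holds under the empirical law of $X^*$, by Lemma~\ref{lem:chain}(ii), O1, (\ref{eq:dd}), and (\ref{eq:window}). Now apply Lemma~\ref{lem:chain}(iii) conditionally on the data, with multipliers $\sigma_i\tilde\gamma_i$, $\sigma_i$, and $\sigma_i(\tilde\gamma_i-w(X_i))$. The remaining term is $(F_{T^*}-\tilde F_{T^*})n^{-1/2}\sum_i\sigma_i=\op(1)$.
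\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
By (\ref{eq:U3}), $\Psi_1$ is built by sums and products from uniformly bounded functions that are monotone in $t$. So is $\Psi_2$. Both classes are therefore Donsker (van der Vaart and Wellner, 1996, Sections 2.6 and 2.10). The claims follow from Theorem~\ref{thm:clt}, the delta method, and the conditional multiplier central limit theorem (ibid., Theorem 2.9.6).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Both lower bounds use the following standard fact. Suppose that two priors give probability at least $1-q$ to admissible models with $\theta\le\theta_0$ and $\theta\ge\theta_0+s$, respectively. Suppose that the two mixture laws of the sample are within $q'$ in total variation. Then the minimax risk is at least $s(1-2q-q')/2$.

\begin{proof}
\emph{Two priors.} Let $m=\lceil\log n\rceil$ and $R=20m^2$. No polynomial of degree at most $m$ is within $1/8$ of $1/p$ on $[1,R]$. Indeed, it would fall by at least $1/4$ on $[1,2]$, while Markov's inequality bounds its slope by $(9/8)\cdot2m^2/(R-1)<1/4$. By duality, some signed measure $\lambda$ of total variation one annihilates these polynomials and has $\int p^{-1}\dd\lambda\ge1/8$.

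Draw $p$ from the probability measure proportional to $p^{-1}\mathrm d|\lambda|$. For $\omega=\pm1$, put $\sigma=\omega\,(\mathrm d\lambda/\mathrm d|\lambda|)(p)\in\{-1,1\}$. Then
\begin{equation}\label{eq:mom}
\E p\le8,\qquad\omega\,\E\sigma\ge1/8,\qquad\E(\sigma p^i)=0\quad(1\le i\le m).
\end{equation}

\emph{The models.} Fix disjoint closed cubes $J_1,\dots,J_4\subset(0,1)^d$ that are translates of one another. Let $\pi$ translate $J_2$ onto $J_1$ and fix all other points. Put $h=c_0(n\log n)^{-1/(r+d)}$ and $\Delta=h^r$. In $J_1$ place $K\asymp h^{-d}$ disjointly supported copies $b_k$ of a smooth bump scaled to width $h$, with $b_k=1$ on a cube $Q_k$. Let $Q_k'\subset J_2$ and $Q_k''\subset J_3$ be the translates of $Q_k$.

Draw independent copies $(p_k,\sigma_k)$ of $(p,\sigma)$. Give $X$ the masses
\[
\Delta p_k/K\text{ on }Q_k,\qquad\Delta/K\text{ on }Q_k',\qquad\Delta(R-p_k)/K\text{ on }Q_k'',
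\]
and the remaining mass on $J_4$, uniformly within each cube. Take fixed smooth bumps $b',b''$ with disjoint supports that avoid $J_1$, equal to one on $J_2$ and on $J_3\cup J_4$, respectively. All bumps take values in $[0,1]$. Put
\[
g=\Delta\sum_k\sigma_kb_k+\Delta b'+b''/4,
\]
which has bounded H\"older norm of order $r$. With $V$ uniform on $[1/2,1]$, let $T$ equal $1/2+Vg(X)$ or $2+V$ with equal probabilities. Let $C$ be independent and uniform on $[4,5]$.

Here $w\le2$ and $\mathbb P(Y>1|X)=1/2$. With probability tending to one, $K^{-1}\sum_kp_k\le9$. Then $J_1\cup J_2$ has mass at most $10\Delta$, the density of $T$ is at most $15$, and the model lies in $\cP^{\rm unc}$.

\emph{Separation of the targets.} We have
\[
F_{T^*}(1/2)=\frac\Delta{4K}\sum_k(1+p_k)(1-\sigma_k),\qquad\triangle_F(1/2)=\frac\Delta{4K}\sum_k(1-\sigma_k).
\]
By (\ref{eq:mom}), the prior means of either quantity under $\omega=\pm1$ differ by at least $\Delta/16$. The standard deviations are $O(\Delta R/\sqrt K)=o(\Delta)$.

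\emph{Closeness of the mixtures.} The group $Q_k\cup Q_k''$ has the nonrandom mass $\Delta R/K$, and observations outside the groups do not involve $\omega$. Given group memberships, the groups are independent. A group with $i$ points in $Q_k$ and $j$ in $Q_k''$ has likelihood proportional to
\[
\E\{p^i(R-p)^j(\ell_0+\sigma\ell_1)\},
\]
where $\ell_0,\ell_1$ depend only on the data and $\ell_1=0$ if $i=0$. By (\ref{eq:mom}) this is free of $\omega$ whenever $i+j\le m$. For small $c_0$ we have $n\Delta R/K\le m/e^3$. Some group then holds more than $m$ points with probability at most $Ke^{-2m}\to0$. This proves the bound of order $\Delta$.

For the bound of order $n^{-1/2}$, take a fixed smooth $g$ with $|g|\le1/4$, equal to $-1/4$ on $J_1$ and to $1/4$ on $J_2\cup J_4$. Compare the two covariate laws with masses $(1/3,\ 1/3\pm c_0n^{-1/2},\ 1/3\mp c_0n^{-1/2})$ on $(J_1,J_2,J_4)$. Their values of $\theta$ differ by $c_0n^{-1/2}$, and the two samples have Kullback-Leibler divergence $O(c_0^2)$.
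\end{proof}

\subsection{Proof of Theorem~\ref{thm:none}}
\begin{proof}
Divide $[0,1]^d$ into at least $100n^2$ equal cubes. In each take a smooth bump $0\le b_k\le1$, chosen so that $\sum_kb_k=1$ outside a set of volume $1/(100n)$. Let $s=\sum_k\sigma_kb_k$, with independent fair $\sigma_k\in\{0,1\}$. Put $\tau(x)=1/4+x_1/2$. For small $\Delta>0$, call $[\tau(X)+j\Delta,\ \tau(X)+(j+1)\Delta]$ slot $j$. Let $V,V'$ be independent and uniform on $[0,1]$.

In the model $P_\sigma$, two independent fair coins choose
\[
T=\tau(X)+\Delta\{2s(X)+V\}\ \text{ or }\ 2+V,\qquad C=\tau(X)+\Delta\{2s(X)+1+V'\}\ \text{ or }\ 2+V'.
\]
In the model $P'$, $T$ is uniform on slot $0$ with probability $1/4$, uniform on slot $2$ with probability $3/10$, and otherwise equals $2+V$. Independently given $X$, $C$ is uniform on slot $1$ with probability $1/6$, uniform on slot $3$ with probability $5/18$, and otherwise equals $2+V'$.

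Once $\Delta$ is small enough, all truncated responses lie in $\cR_r$. Below time $2$, the conditional densities are at most $1/\Delta$ and vanish outside the four slots. Since $\tau(X)$ has density $2$, the marginal densities are at most $8$. Also $\mathbb P(Y>1|X)=1/4$ and $w\le3^d$. All these models belong to $\cP^{\rm cond}$.

With probability at least $49/50$, the $X_i$ lie in distinct cubes, at points where the bumps equal one. Under the mixture of the $P_\sigma$, the $s(X_i)$ are then independent fair bits. An observation is a failure in slot $0$, a censoring in slot $1$, a failure in slot $2$, a censoring in slot $3$, or later than time $2$, with probabilities $\frac14,\frac18,\frac14,\frac18,\frac14$. Under $P'$ these probabilities are
\[
\tfrac14,\qquad\tfrac34\cdot\tfrac16,\qquad\tfrac3{10}\cdot\tfrac56,\qquad\tfrac9{20}\cdot\tfrac5{18},\qquad\tfrac9{20}\cdot\tfrac59,
\]
which are the same. The laws within the five categories also agree. The total variation distance is therefore at most $1/50$.

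For $\Delta\le1/48$, $F_{T^*}(1/2)$ equals $1/2$ under $P_\sigma$ and $11/20$ under $P'$. In each model $F_T(1/2)=F_{T^*}(1/2)/2+O(\Delta)$. Either target is thus separated by at least $1/45$ for small $\Delta$, and $\frac1{90}\cdot\frac{49}{50}>\frac1{100}$.
\end{proof}

\subsection{Lemmas}
The first lemma is a maximal inequality that is linear in $\bar P(|h|\le u)$. Linearity matters because near ties are rare only on average over the heterogeneity.

\begin{Lem}\label{lem:chain}
Let the observations be independent with average law $\bar P$. Let $\gamma$ be a fixed function of an observation and its index, with $|\gamma|\le L$. There is a variable $\Xi\ge1$ with $\E\Xi^2\lesssim1$ such that:
\begin{enumerate}[(i)]
\item $|(P_n-\bar P)\gamma g|\le\Xi e_n\|g\|_{\bar P}$ for all $g$.
\item $\bar P(|h|\le u)\le2P_n(|h|\le6u)+\Xi u$ for all $h\in\cH_1$ and $u\ge u_n$. The same holds with $\bar P$ and $P_n$ exchanged.
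\item If $\rho<1$, $M$ is fixed, and $\epsilon_n\to0$, then, uniformly in the laws and in $\gamma$,
\[
\sup\big\{\sqrt n\,|(P_n-\bar P)\gamma g|:\ \|g\|_{\bar P}<M,\ \bar P|\gamma g|\le\epsilon_n\big\}=\op(1).
\]
\end{enumerate}
\end{Lem}
\begin{proof}
Let $v_j=2^{-j}$, and let $J$ be the largest $j$ with $v_j\ge u_n$. For $0\le j\le J$ put $\omega_j=(v_j^{1-\rho}/n)^{1/2}$. Then $\omega_j\le v_j$, $v_J\lesssim\omega_J$, and $\sum_j\omega_j\lesssim e_n$. Fix minimal $v_j$-nets of each $\cH_k$. For a cut $(k,h,f)$, let $h_j$ be a nearest net point to $h$, and put $f_j=\Ind{h_j>0}$ and $f_{-1}=0$.

For given $(k,j)$, consider all functions $q$ of the form $\gamma(f_j-f_{j-1})$ or $\Ind{|h_j|\le2v_j}$. Their number is $\exp\{O(kv_j^{-\rho})\}$. Apply Bernstein's inequality to each, and note that $\sum_{k,j}\exp(-skv_j^{-\rho})\lesssim e^{-s}$ for $s\ge1$. A union bound gives a variable $\Xi_0\ge1$ with an exponential tail such that, for all $k,j,q$,
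\begin{equation}\label{eq:bern}
|(P_n-\bar P)q|\le\Xi_0k\,\omega_j\big\{1+(\bar P|q|/v_j)^{1/2}\big\}.
\end{equation}
Take $\Xi$ to be a large multiple of $\Xi_0^2$.

(i) For $j\ge1$ we have $|f_j-f_{j-1}|\le\Ind{|h|\le2v_j}$. Also $|f-f_J|\le\Ind{|h_J|\le2v_J}\le\Ind{|h|\le3v_J}$. Summing (\ref{eq:bern}) gives, for $-1\le m<J$,
\begin{equation}\label{eq:tail}
|(P_n-\bar P)\gamma(f-f_m)|\lesssim\Xi_0k\sum_{j=m+1}^J\omega_j\Big\{1+\frac{\bar P(|h|\le3v_j)}{v_j}\Big\}.
\end{equation}
Take $m=-1$ and integrate with respect to $|\nu|$.

(ii) We may assume $u\le1$. Choose $v_j\in[u,2u)$ and $q=\Ind{|h_j|\le2v_j}$, so that $\Ind{|h|\le u}\le q\le\Ind{|h|\le6u}$. By (\ref{eq:bern}), $|(P_n-\bar P)q|\le\bar Pq/2+2\Xi_0^2v_j$. Both claims follow.

(iii) Fix $m$. For each $g$ in the stated set, choose a representation of cost below $M$ and put $g^\circ=\int\Ind{k\le m}f_m\dd\nu$. By (\ref{eq:tail}) and the factor $k^2$ in the cost, for large $n$,
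\[
\sqrt n\,|(P_n-\bar P)\gamma(g-g^\circ)|\lesssim\Xi M\{m^{-1}+2^{-m(1-\rho)/2}\}.
\]
Each $g^\circ$ is a linear combination of a finite list of functions that does not depend on $n$, with coefficients of $\ell^1$ norm at most $M$. Given $\tau>0$, select members $g$ of the stated set whose coefficient vectors form a $\tau$-net of all these vectors. Their number can be bounded independently of $n$. For each selected $g$, $\sqrt n(P_n-\bar P)\gamma g$ has variance at most $LM\epsilon_n$. The supremum is therefore at most $\op(1)+\tau\Op(1)$ plus twice the last bound. Let $n\to\infty$, then $\tau\to0$, then $m\to\infty$.
\end{proof}

The next lemma writes the reciprocal of a survival function as a signed mixture of steps.

\begin{Lem}\label{lem:bern}
For each $F$ there is a signed measure $\alpha$ on pairs $(k,a)$, where $a$ is an order statistic of $k$ members of $\cR^+$, such that for all $x$, $s\le1$, and Borel sets $I$,
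\[
\frac1{1-F(s|x)}=1+\int\Ind{a(x)\le s}\dd\alpha,\qquad\int k^2\Ind{a(x)\in I}\dd|\alpha|\lesssim F(I|x).
\]
\end{Lem}
\begin{proof}
Extend $1/(1-p)$ from $[0,1-1/L]$ to a $C^\infty$ function on $[0,1]$. Expand it as $\sum_mc_m\mathsf T_m$ in the Chebyshev polynomials of $[0,1]$. The $c_m$ decay faster than any power of $m$.

For $m\ge1$ put $k=m^4$. The Bernstein operator $\mathsf B_kq(p)=\E\,q(\mathrm{Bin}(k,p)/k)$ preserves polynomials of degree at most $m$. On these, Markov's inequality gives
\[
\|\mathsf B_kq-q\|_\infty\le\|q''\|_\infty/(8k)\le\|q\|_\infty/2.
\]
Hence $\mathsf T_m=\mathsf B_kq_m$ for some $q_m$ with $\|q_m\|_\infty\le2$. Summation by parts gives
\[
\mathsf T_m(p)-\mathsf T_m(0)=\sum_{j=1}^k\big\{q_m(\tfrac jk)-q_m(\tfrac{j-1}k)\big\}\,\mathbb P(\mathrm{Bin}(k,p)\ge j).
\]
Draw $k$ responses independently from the mixing law of $F$, and let $a$ be their $j$th order statistic. At $p=F(s|x)$ the last probability is $\mathbb P(a(x)\le s)$. Also $\mathbb P(a(x)\in I)\le kF(I|x)$. Multiply by $c_m$ and sum over $m$. The constant in the second claim is at most $4\sum_m|c_m|m^{16}$.
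\end{proof}

\begin{Lem}\label{lem:cost}
Let $(F,G)$ be $(\bar P,M)$-separated, $t\in[0,1]$, and $u\ge u_n$.
\begin{enumerate}[(i)]
\item $\|S(t|\cdot)\|_{\bar P}+\|U_t(F,G)\|_{\bar P}\lesssim M$.
\item If $(F',G)$ is also $(\bar P,M)$-separated, then
\[
\bar P|F-F'|(t)+\bar P|U_t(F,G)-U_t(F',G)|\lesssim d_{\bar P}(F,F')/u+Mu.
\]
If $(F,G')$ is, then $\bar P|U_t(F,G)-U_t(F,G')|\lesssim d_{\bar P}(G,G')/u+Mu$.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) Write $S(t)=\int\Ind{f>t}\dd\mu(f)$. The first function in (\ref{eq:sep}) bounds its cost.

Take $\alpha$ and $\beta$ from Lemma~\ref{lem:bern} for $F$ and $G$. Add a unit mass at $a\equiv-2$ to $\alpha$, and one at $b\equiv-1$ to $\beta$, each with $k=1$. Then $A(s)=\int\Ind{a\le s}\dd\alpha$ and $B(s)=\int\Ind{b\le s}\dd\beta$ on $[0,1]$, and (\ref{eq:U}) becomes
\begin{multline*}
U_t-S(t)=\iiint\Ind{f>t}\Big\{\Ind{\delta=0,\ b<a,\ a\le Y,\ a\le t}+\Ind{\delta=1,\ Y>t,\ b<a,\ a\le t}\\
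-\Ind{\delta=1,\ Y\le t,\ a\le b,\ b<Y}\Big\}\dd\mu\dd\alpha\dd\beta.
\end{multline*}
Note that $a$ is never compared with a failure time, nor $b$ with a censoring time. Each of the three terms is a cut whose five entries correspond to its five conditions. Its order is the larger of the orders of $a$ and $b$, hence at most their product.

It suffices to treat $u\le1/4$. If $|h|\le u$, then all entries are at least $-u$ and one lies in $[-u,u]$. That entry involves neither $\delta$ nor the added constants. There are four cases.
\begin{itemize}[nosep]
\item One of $f$, $a$, $Y$ is within $u$ of $t$.
\item $\delta=0$ and $|a-Y|\le u$. Then $Y\le1$ or $|Y-1|\le2u$.
\item $\delta=1$ and $|b-Y|\le u$. Then $Y\le1$ or $|Y-1|\le u$.
\item $|a-b|\le u$. Then $a\le1$ or $|a-1|\le3u$.
\end{itemize}
Integrate each case against $k^2\dd\mu\dd|\alpha|\dd|\beta|$. By Lemma~\ref{lem:bern}, the result is at most a constant times a sum of functions in (\ref{eq:sep}), with windows at most $3u$. Its $\bar P$-mean is $\lesssim Mu$.

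(ii) Averaging over $[s-u,s]$ shows that for $s\in[0,1]$,
\begin{equation}\label{eq:window}
|F-F'|(s)\vee|F-F'|^-(s)\le\frac1u\int_0^1|F-F'|(s')\dd s'+F[s;u]+F'[s;u].
\end{equation}
Insert this in (\ref{eq:lipF}), and its version for $G,G'$ in (\ref{eq:lipG}).
\end{proof}

\begin{Lem}\label{lem:good}
Let $\Xi$ come from Lemma~\ref{lem:chain} applied conditionally on the covariates. On an event of probability $1-O(1/n)$ that does not depend on the multiplier:
\begin{enumerate}[(i)]
\item $(F_0,G_0)$ is $(P_n,50L)$-separated. For $t\in[0,1]$ and $u\ge u_n$, $P_nG_0[t;u]\le50Lu$, and the average of $F_0[t;u]$ over the $X_i^*$ is at most $50L^2u$. Moreover, $F_0'\in\cF_n$ and $G_0'\in\cG_n$.
\item The pairs $(F_0,G_0)$, $(F,G_0)$ with $F\in\cF_n$, and $(F_0,G)$ with $G\in\cG_n$ are $(P_n^c,O(\Xi))$-separated.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) Divide the function of $X^*$ by $L$. By R2, O1, and (\ref{eq:ties}), each of the seven functions then lies in $[0,1]$ and has expectation at most $4Lu$. For the last three in (\ref{eq:sep}), this is because by I2 their expectations are at most $\mathbb P(|T-C|\le u,\ T\wedge C\le1)$.

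We may assume $u\le1$. Choose $u'=2^ju_n\in[u,2u)$, and let $t'$ be the largest multiple of $u'$ not exceeding $t$. Each function increases when $(t,u)$ is replaced by $(t',2u')$. By Chernoff's bound, its sample mean then exceeds $16Lu'$ with probability at most $e^{-nu_n}$. There are $O(1/u_n)$ pairs $(t',u')$, and $16Lu'\le50Lu$. This proves the bounds, and the last claim follows from (\ref{eq:round}).

(ii) For $(F_0,G_0)$, the conditional mean of $\Ind{|Y-t|\le u}$ is at most $F_0[t;u]+G_0[t;u]$. Those of the third and fourth functions in (\ref{eq:sep}) are at most $\kappa_u(F_0,G_0)$. So (i) suffices.

For $(F,G_0)$, only the third and fifth functions need attention, and we may assume $u<1/6$. For $f\in\cR_n$, let $h=\min\{1-2\delta,\ 1-Y,\ Y-f(X)\}$. Then
\begin{align*}
\{\delta=0,\ Y\le1,\ |Y-f|\le u\}&\subset\{|h|\le u\},\\
\{|h|\le6u\}&\subset\{|Y-1|\le6u\}\cup\{\delta=0,\ Y\le1,\ |Y-f|\le6u\}.
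\end{align*}
Apply Lemma~\ref{lem:chain}(ii) and integrate over the mixing law of $F$. By (i) and the definition of $\cF_n$, the third function has $P_n^c$-mean $\lesssim\Xi u$.

By O2, $\mathbb P(\delta=0,\ Y\in\mathrm ds|X)\ge G_0(\mathrm ds|X)/L$ on $[0,1]$. Therefore
\[
P_n\kappa_u(F,G_0)\le L\,P_n^c\{(1-\delta)\Ind{Y\le1}F[Y;u]\}+P_nG_0[1;u]\lesssim\Xi u.
\]
For $(F_0,G)$, the fourth and fifth functions are handled in the same way, with failure and censoring exchanged.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Audibert, J.-Y. and A.~B. Tsybakov (2007): ``Fast learning rates for plug-in classifiers,'' \emph{Annals of Statistics}, 35, 608--633.
\item Chernozhukov, V., I. Fern\'andez-Val, and B. Melly (2013): ``Inference on counterfactual distributions,'' \emph{Econometrica}, 81, 2205--2268.
\item Hirshberg, D.~A. and S. Wager (2021): ``Augmented minimax linear estimation,'' \emph{Annals of Statistics}, 49, 3206--3227.
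\item Hoderlein, S. and E. Mammen (2007): ``Identification of marginal effects in nonseparable models without monotonicity,'' \emph{Econometrica}, 75, 1513--1518.
\item Jiang, N. and J. Huang (2020): ``Minimax value interval for off-policy evaluation and policy optimization,'' \emph{Advances in Neural Information Processing Systems}, 33.
\item Luo, J. and R. Xu (2022): ``Doubly robust inference for hazard ratio under informative censoring with machine learning,'' arXiv:2206.02296.
\item Nacu, \c{S}. and Y. Peres (2005): ``Fast simulation of new coins from old,'' \emph{Annals of Applied Probability}, 15, 93--115.
\item Robins, J.~M. and A. Rotnitzky (1992): ``Recovery of information and adjustment for dependent censoring using surrogate markers,'' in \emph{AIDS Epidemiology: Methodological Issues}, Birkh\"auser, 297--331.
\item Rothe, C. (2010): ``Nonparametric estimation of distributional policy effects,'' \emph{Journal of Econometrics}, 155, 56--70.
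\item Rytgaard, H.~C.~W., F. Eriksson, and M.~J. van der Laan (2023): ``Estimation of time-specific intervention effects on continuously distributed time-to-event outcomes by targeted maximum likelihood estimation,'' \emph{Biometrics}, 79; arXiv:2106.11009.
\item Su, J.-H. (2019): ``Counterfactual inference in duration models with random censoring,'' arXiv:1902.08502.
\item van der Vaart, A.~W. and J.~A. Wellner (1996): \emph{Weak Convergence and Empirical Processes}, Springer.
\item Westling, T., A. Luedtke, P.~B. Gilbert, and M. Carone (2024): ``Inference for treatment-specific survival curves using machine learning,'' \emph{Journal of the American Statistical Association}, 119, 1541--1553.
\item Wu, Y. and P. Yang (2016): ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Transactions on Information Theory}, 62, 3702--3720.
\item Ying, A. (2023): ``Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters,'' arXiv:2302.06739.
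\item Zeng, Z., S. Balakrishnan, Y. Han, and E.~H. Kennedy (2024): ``Causal inference with high-dimensional discrete covariates,'' arXiv:2405.00118.
\end{list}

\end{document}
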